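# Token Probabilities Are Not Enough to Learn a Logit Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

A frozen language model can be adapted by adding one fixed vector to its logits. Cohen et al. estimate this vector from base-model rollouts, their rewards, and the probabilities of the sampled tokens. We show that these data suffice in general only when the vocabulary has two tokens. With three or more, there are models on which a bias of size $O(1/\sqrt T)$ raises accuracy from 50% to 99%, yet every learner needs $2^{\Omega(T)}$ rollouts of length $T$ to reach 51%.

We then determine what richer access provides. With $n$ rollouts, $V$ tokens, and top-$k$ reports that omit probability mass $\eta$, the minimax regret has order $\sqrt{V/n}+\sqrt\eta$. Experimenting with biased rollouts removes the floor, but regret $\varepsilon$ then takes $V^{(2+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)}$ rollouts. About one extra sampled token per position, with no probabilities at all, gives the optimal $\Theta(V/\varepsilon^2)$.

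## 1 Introduction

A user who reaches a language model through an API cannot train it, but can often supply a vector $\delta$ that is added to the logits at every step. Cohen et al. [1] turn this control into an adaptation method. They sample the base model, record each reward and the probabilities of the emitted tokens, and compute $\delta$ by inverse propensity scoring (IPS). Their guarantee assumes that the ideal logit correction is nearly the same at every prefix.

That assumption ensures that a good bias exists. It also ensures that their estimator points to it. Suppose we know only that a good bias exists.

<p align="center"><i>Do rollouts, rewards, and token probabilities contain enough information to find it?</i></p>

One might expect so. There are only $V$ parameters, and we compete only with biases within constant KL divergence of the base model, so the rollouts cover the relevant behavior. Nevertheless, the answer is no. A bias also acts through the softmax normalizer, which depends on the tokens that were not emitted. This part of its effect can decide the reward while leaving no trace in the log.

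**Contributions.** First, we find the threshold for learning from logged probabilities: leaving two tokens unreported can make any improvement exponentially expensive (Theorem 1). Second, we give estimators and matching lower bounds for extra sampled tokens and for top-$k$ reports (Theorems 2 and 3). Third, we determine, to first order in the exponent, the cost of learning by trying biases (Theorem 4). No result assumes factorization.

| What the learner observes | Rollouts needed for small regret $\varepsilon$ |
|---|---|
| Base rollouts with sampled-token probabilities, $V\ge3$ | $2^{\Omega(T)}$ |
| Base rollouts with top-$k$ reports omitting mass $\eta$ | $\Theta(V/\varepsilon^2)$ if $\varepsilon\gg\sqrt\eta$, and $2^{\Omega(T)}$ if $\varepsilon\ll\sqrt\eta$ |
| Adaptively biased rollouts with top-$k$ reports | $V^{(2+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)}$ |
| Base rollouts with about one redraw per position | $\Theta(V/\varepsilon^2)$ |

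## 2 Related work

**Learning a logit bias.** Cohen et al. [1] prove that IPS is unbiased for an averaged soft value, and they bound the reward of any bias satisfying approximate factorization. Our results are consistent with both statements, and show that no estimator using their data can dispense with assumptions on the model. Dufour et al. [2] draw random biases, select among them on validation data, and vote. We know of no earlier minimax bounds for finding a good bias.

**Access to a generator.** Rege [3] shows that all interfaces confined to fresh rollouts share a reachability lower bound, and argues that richer observations matter only once the learner can revisit prefixes. Theorems 1 and 2 give an exponential separation between two interfaces that never revisit a prefix. Extraction attacks [4, 5] recover unreported logits by querying one context under many biases, which our rollout interfaces do not permit for generated prefixes. In distillation, top-$k$ truncation is known to bias gradients, and sampling tokens removes that bias [6]. Our lower bounds apply to all estimators.

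**Causal inference.** For $V=2$, a logit bias is Kennedy's incremental propensity intervention [7], and our full weights extend his. Imbens [8] showed that the probability of the received treatment identifies the mean outcome under a *forced* treatment, which is the kind of quantity IPS estimates in [1]. Hiding structure in contexts that never repeat goes back at least to Robins and Ritov [9]; see also [10]. In our problem the obstruction survives exact knowledge of every emitted token's probability.

**Techniques.** We borrow randomly truncated series for reciprocals [11], chaining of robust means [12], the $V^\ell$ cost of degree-$\ell$ polynomial bandits [13], von Neumann's pairing trick [14], Levin's multiscale testing strategy [15], and optimal design [16].

## 3 Preliminaries

Let $\mathbb V$ be a vocabulary of size $V\ge2$. A prompt $x\sim\rho$ is followed by tokens $y_1,\dots,y_T$, and $h_t=(x,y_{1:t-1})$. The base model $\pi_0$ has full support. A bias $\delta\in\mathbb R^{\mathbb V}$ defines

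$$
\pi_\delta(y\mid h_t)=\frac{\pi_0(y\mid h_t)e^{\delta(y)}}{Z_t(\delta)},\qquad Z_t(\delta)=\sum_{y'}\pi_0(y'\mid h_t)e^{\delta(y')},
$$

with trajectory law $p_\delta$. Each rollout receives a possibly noisy reward $r\in[0,1]$, whose mean under $p_\delta$ is $J(\delta)$.

**Regret.** Fix $b>0$ and put

$$B=b/\sqrt T,\qquad \Delta=[-B,B]^{\mathbb V}.$$

By Hoeffding's lemma, $\mathrm{KL}(p_\delta\|p_0)\le b^2/2$ on $\Delta$. A learner may output any $\widehat\delta\in\mathbb R^{\mathbb V}$. Its *regret* is $\max_\Delta J-\mathbb EJ(\widehat\delta)$. The minimax regret is the least worst-case regret over prompt distributions, base models, and rewards.

**Interfaces.** A learner sees the prompts, tokens, and rewards of $n$ rollouts, generated with fresh hidden randomness. It is *passive* if these come from $p_0$. It is *adaptive* if it chooses each rollout's bias, of any size, using the earlier rollouts. At every position it also receives one of the following.

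- A *full log* gives $\pi_0(\cdot\mid h_t)$.
- A *top-$k$ log* gives $\pi_0(y_t\mid h_t)$, and the identities and base probabilities of the $k$ likeliest tokens under $\pi_0$. Ties are broken in a fixed order.
- A *redraw log* gives a requested number of independent samples from $\pi_0(\cdot\mid h_t)$. These are neither continued nor rewarded, and no probabilities are given.

The estimator of [1] is a passive learner with top-$0$ logs.

**Unreported mass.** Let $H_t$ be the top-$k$ set and $\eta_t=1-\pi_0(H_t\mid h_t)$. The *unreported mass* is $\mathbb E_{p_0}[T^{-1}\sum_t\eta_t]$. This is the expected fraction of emitted tokens that fall outside the list, so it can be estimated from the log.

**Conventions.** Write $k'=\max\{k,1\}$. Positive constants $c,C$ are absolute, while $c_b,C_b$ and the constants in $\asymp_b$ depend only on $b$. Throughout, $T$ exceeds a constant depending on $b$. In particular, $B\le1/8$.

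## 4 Method

Our passive learners reweight each rollout by $W_\delta=\prod_t\omega_t(\delta)$. They differ only in the per-step weight.

### 4.1 Per-step weights

With a full log, we use the likelihood ratio $\omega_t^{\rm full}(\delta)=e^{\delta(y_t)}/Z_t(\delta)$.

With a top-$k$ log, we move probability only within the reported set:

$$
\omega_t^{\rm head}(\delta)=
\begin{cases}
\dfrac{e^{\delta(y_t)}\,\pi_0(H_t\mid h_t)}{\sum_{y\in H_t}\pi_0(y\mid h_t)e^{\delta(y)}},&y_t\in H_t,\\[2ex]
1,&y_t\notin H_t.
\end{cases}
$$

With a redraw log, we draw an independent integer $G_t\ge1$ with $\mathbb P(G_t\ge i)=(4B)^{i-1}$. We request redraws $z_{t,1},\dots,z_{t,G_t}$ and set

$$
\omega_t^{\rm redraw}(\delta)=e^{\delta(y_t)}\Bigl[1+\sum_{i=1}^{G_t}(4B)^{1-i}\prod_{j=1}^i\bigl(1-e^{\delta(z_{t,j})}\bigr)\Bigr].\tag{1}
$$

The same redraws serve every $\delta$. Their expected number is $1/(1-4B)\le1+8b/\sqrt T$.

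### 4.2 Selecting the bias

The weights can have heavy tails, so we estimate their increments with clipping. Let $\mathcal N_j$ be the centers of the $2^{jV}$ dyadic subcubes of $\Delta$. For $\delta\in\mathcal N_j$, let $\delta^-\in\mathcal N_{j-1}$ be the center of its parent cube. Put $\sigma=12be^{64b^2}$.

> **Algorithm 1: Chained reweighting**
>
> 1. Set $\widehat F(0)=0$ and $j^*=\lceil\log_2(2n)\rceil$.
> 2. For $j=1,\dots,j^*$ and $\delta\in\mathcal N_j$, clip each rollout's value of $r(W_\delta-W_{\delta^-})$ at $\pm2^{-j}\sigma\sqrt{n/\log(2|\mathcal N_j|)}$. Set $\widehat F(\delta)$ to $\widehat F(\delta^-)$ plus the average clipped value.
> 3. Return a maximizer of $\widehat F$ on $\mathcal N_{j^*}$.

## 5 Theoretical Analysis

### 5.1 Logged probabilities do not suffice

**Theorem 1 (No improvement).** Suppose $V\ge k'+2$ and $T\ge16k'$. There are a two-prompt task with a known deterministic binary verifier, and a distribution over base models, for which $\mathbb EJ(0)=1/2$ and

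$$
\mathbb E\max_\Delta J\ \ge\ \max\Bigl\{\tfrac12+c\min\{1,b/\sqrt{k'}\},\ \ 1-Ce^{-cb^2/k'}\Bigr\}.
$$

Every passive learner with top-$k$ logs satisfies

$$\mathbb EJ(\widehat\delta)\le\tfrac12+n^2\,2^{-T/10}.$$

These expectations include the choice of model.

*Proof.* See Appendix A.5. ∎

For fixed $k$, a large constant $b$ makes the attainable accuracy exceed 99%. If $V\le k'+1$, the log determines the whole next-token distribution, and the next theorem applies. The condition on $V$ is therefore sharp.

### 5.2 Redraws match full access

**Theorem 2 (Optimal rate).** For passive learners with full logs, and also for passive learners with redraw logs, the minimax regret is $\asymp_b\min\{1,\sqrt{V/n}\}$. Algorithm 1 attains it. With redraws, it uses at most $1+8b/\sqrt T$ per position in expectation.

*Proof.* See Appendix A.6. ∎

The rate depends neither on the horizon nor on how rare any token is.

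### 5.3 The cost of unreported mass

**Theorem 3 (Regret floor).** Let $2\le k\le V/3$, $8/T\le\eta\le1/4$, and $n\le2^{T/40}$. Over instances with unreported mass at most $\eta$, the minimax regret of passive learners with top-$k$ logs is

$$
\asymp_b\ \min\Bigl\{1,\ \underbrace{\sqrt{V/n}}_{\text{sampling error}}+\underbrace{\sqrt\eta}_{\text{unreported tokens}}\Bigr\}.
$$

Algorithm 1 with head weights attains the upper bound for all $k\ge1$, $\eta$, and $n$.

*Proof.* See Appendix A.7. ∎

Thus additional rollouts stop helping at about $n=V/\eta$, and do not help again until $n$ is exponential in $T$.

### 5.4 Experimenting with biases

Let $n^*(\varepsilon)$ be the least $n$ for which an adaptive learner with top-$k$ logs has regret at most $\varepsilon$ on every instance.

**Theorem 4 (Adaptive sample complexity).** Fix $b$ and $k$. Let $V\to\infty$ with $\log^2V\le T\le V^{O(1)}$. For every sufficiently small fixed $\varepsilon$,

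$$V^{\ell_-(\varepsilon)-o(1)}\le n^*(\varepsilon)\le V^{\ell_+(\varepsilon)+o(1)},$$

where both exponents satisfy

$$\ell_\pm(\varepsilon)\sim\frac{2\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\qquad\text{as }\varepsilon\to0.$$

The upper bound is attained by a learner that chooses all its biases in advance and reads only the rewards.

*Proof.* See Appendix A.8. ∎

In particular, no learner with this interface uses $\mathrm{poly}(V,T,1/\varepsilon)$ rollouts. Adaptivity, the generated text, and the reported probabilities together leave the leading term of the exponent unchanged.

## 6 Discussion

**Why the log misses the effect.** Take three tokens $g,a,a'$. In every context $g$ has the same probability, and the remaining mass favors either $a$ or $a'$. When $g$ is emitted, the log does not show which was favored.

Now raise the bias of $a$. This takes more probability away from $g$ in contexts that favor $a$. The occurrences of $g$ therefore shift toward contexts that favor $a'$. The shift may help or hurt the final answer, and the two cases produce identically distributed base logs. Over $T$ positions, shifts of size $1/\sqrt T$ have a constant effect.

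**Regularized objectives.** Subtracting $\tau\,\mathrm{KL}(p_\delta\|p_0)$, as in [1], costs the comparator at most $\tau b^2/2$ and cannot help the learner. The gap in Theorem 1 therefore persists for small constant $\tau$.

## 7 Limitations

**Scope.** The hard models are built from random tables. We report no experiments and do not claim that trained models attain the lower bounds. The results concern sampling rather than greedy decoding. Theorem 4 assumes that reported probabilities are computed before the bias is applied.

**Cost.** The upper bounds are statistical. The algorithms take time exponential in $V$, and their constants grow exponentially in $b^2$. Redraws require server support or the ability to continue a given prefix.

## 8 Conclusion

Applying a logit bias takes very little access, but learning one takes information about the normalizer. Sampled-token probabilities can miss that information entirely, top-$k$ reports leave a square-root floor, and trial and error costs superpolynomially many rollouts. About one redraw per position restores the optimal rate.

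## A Proofs

Appendices A.1–A.4 contain the lemmas and the hard family. The four theorems follow in order.

### A.1 Increments of the weights

**Lemma 5.** For each of the three weights and all $\delta,\delta'\in\Delta$,

$$\|W_\delta\|_2\le e^{32b^2},\qquad\|W_\delta-W_{\delta'}\|_2\le\sigma\|\delta-\delta'\|_\infty/B,$$

where the $L^2$ norms are over a base rollout. For full and redraw weights, $\mathbb E[rW_\delta]=J(\delta)$.

*Proof.* Let $\mathcal F_t$ be generated by the prompt, the first $t$ tokens, and their redraws. Put $a=\|\delta-\delta'\|_\infty$. We claim

$$\omega_t(0)=1,\qquad\mathbb E[\omega_t(\delta)\mid\mathcal F_{t-1}]=1,\qquad|\omega_t(\delta)-\omega_t(\delta')|\le8a.\tag{2}$$

For full and head weights, the identities follow from the definitions. The inequality holds because $\log\omega_t$ is 2-Lipschitz and $\omega_t\le e^{2B}$.

For redraw weights, note that $|1-e^{\delta(z)}|\le2B$. Given the trajectory, the brackets in (1) are independent, with means $\sum_{i\ge0}(1-Z_t)^i=1/Z_t$. This proves the mean identity in (2). It also shows that $W_\delta$ has conditional mean $p_\delta/p_0$, which gives the last assertion of the lemma. The $i$th summand in (1) is at most $2B\cdot2^{1-i}$ in absolute value, and it changes by at most $i2^{1-i}e^Ba$ between $\delta$ and $\delta'$. So $\omega_t$ changes by at most $(e^B(1+4B)+4e^{2B})a\le8a$.

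Now let $W_t,W_t'$ be the partial products for $\delta,\delta'$. By (2), both have second moment at most $(1+64B^2)^t$. Their difference $D_t$ is a martingale with increments

$$D_{t-1}(\omega_t(\delta)-1)+W'_{t-1}(\omega_t(\delta)-\omega_t(\delta')).$$

Hence $\mathbb ED_t^2\le(1+128B^2)\mathbb ED_{t-1}^2+128a^2(1+64B^2)^{t-1}$. Iterating gives $\mathbb ED_T^2\le128a^2Te^{128b^2}\le(\sigma a/B)^2$. ∎

### A.2 Clipped means

**Lemma 6.** Let $f_1,\dots,f_N$ be functions of one observation, with $\mathbb Ef_i^2\le s^2$. Let $\widehat f_i$ be the average over $n$ independent observations after clipping at $\pm R$, where $R=s\sqrt{n/\log(2N)}$. Then

$$\mathbb E\max_i|\widehat f_i-\mathbb Ef_i|\le3s\sqrt{\log(2N)/n}.$$

*Proof.* Clipping changes each mean by at most $s^2/R$. Since $e^z\le1+z+z^2$ for $|z|\le1$, a clipped variable $\bar f$ satisfies $\mathbb Ee^{\pm(\bar f-\mathbb E\bar f)/R}\le e^{s^2/R^2}$. By Jensen's inequality, the expected maximum deviation of the clipped averages is at most $(R/n)(\log(2N)+ns^2/R^2)$. Add the two bounds. ∎

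### A.3 Majorities

For odd $M$, let $\psi_M(\mu)$ be the expected majority of $M$ independent signs with mean $\mu$. Set $\psi_0=0$.

**Lemma 7.** The function $\psi_M$ is odd, and $|\psi_M(\mu)|\le\sqrt M|\mu|$. For $\mu\ge0$,

$$\psi_M(\mu)\ge\tfrac38\min\{1,\sqrt M\mu\},\qquad\psi_M(\mu)\ge1-2e^{-M\mu^2/2}.$$

*Proof.* For odd $M$, the derivative is $M$ times the probability that $M-1$ signs tie. Thus $\psi_M'(\mu)=a_M(1-\mu^2)^{(M-1)/2}$, where the central binomial bounds give

$$a_M=M\binom{M-1}{(M-1)/2}2^{1-M}\in[\sqrt{M/2},\sqrt M].$$

The derivative lies in $[0,\sqrt M]$, and it is at least $\frac34\sqrt{M/2}$ when $\mu^2\le1/(2M)$. Integrating gives the first two bounds. The last is Hoeffding's inequality. ∎

### A.4 The hard family

**Task.** The prompt is a uniform sign $x$. Fix distinct tokens $g_{+1},g_{-1}$. The answer is $+1$ if $y_T=g_{+1}$ and $-1$ otherwise. The reward indicates whether the answer equals $x$.

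**Parameters.** Choose $0<\eta\le1/4$ and integers $d,\ell\ge1$. Put

$$m=\lceil1/\eta\rceil,\qquad L=\lfloor T/(4m\ell)\rfloor,\qquad S=\{\pm1,\dots,\pm d\},$$

and assume $L\ge1$. Partition $\mathbb V$ into a set $H$ of size $k'$ and nonempty blocks $A_s$, $s\in S$, each of size at least $2\eta k'$.

An *epoch with favorite $s$* is a run of $m$ positions at which the base distribution is

$$(1-\eta)\,\mathrm{Unif}(H)+\frac\eta2\,\mathrm{Unif}(A_s)+\frac\eta{4d}\sum_{s'\in S}\mathrm{Unif}(A_{s'}).$$

An epoch is *silent* if all its tokens lie in $H$. Tokens in $H$ have probability at least $3/(4k')$, and all others have probability at most $1/(2k')$. So the top-$k$ reports in a silent epoch do not depend on its favorite.

With $\kappa=\eta2^{-T}$, let $\nu_{\pm1}$ put mass $1-\kappa$ on $g_{\pm1}$ and spread mass $\kappa$ uniformly over $\mathbb V$. Let $\nu_0=(\nu_{+1}+\nu_{-1})/2$.

**Model.** Draw independent uniform signs $u(1),\dots,u(d)$, and set $u(-j)=-u(j)$. Independently, draw a table that assigns an independent uniform element of $S$ to every token prefix. Once drawn, these define a fixed, full-support model with three phases.

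1. *Preamble.* The first $T-1-m\ell L$ tokens have law $\nu_0$. The preamble is *rich* if at least $T/10$ of its pairs $(y_1,y_2),(y_3,y_4),\dots$ contain two different tokens. If it is not rich, all later tokens have law $\nu_0$ and we set $\Phi=0$.
2. *Epochs.* Otherwise, $\ell$ groups of $L$ epochs follow. Each favorite is the table entry of the prefix at which its epoch begins. In group $i$, let $M_i$ be the largest positive odd integer not exceeding the number of silent epochs, or $0$ if there are none. The group's vote is the majority of $u(s)$ over the favorites $s$ of its first $M_i$ silent epochs, or $0$ if $M_i=0$. Let $\Phi$ be the product of the votes.
3. *Answer.* The last token has law $\nu_{x\Phi}$.

Only the last token depends on $x$. Averaging over $x$ gives

$$J(\delta)=\tfrac12+\tfrac12\lambda(\delta)\,\mathbb E_{p_\delta}\Phi,\tag{3}$$

where $\lambda(\delta)$ is the probability of $g_{+1}$ under the biased $\nu_{+1}$ minus its probability under the biased $\nu_{-1}$.

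For $\delta\in\Delta$, we have $\lambda(\delta)\ge1-C2^{-T}$. The preamble has at least $T/3$ independent pairs, each unequal with probability at least $0.4$. It is therefore rich with probability at least $1-e^{-cT}$.

**One rollout with a fresh table.** Fix any $\delta\in\mathbb R^{\mathbb V}$. Let $q_s$ be the probability that an epoch with favorite $s$ is silent, and define

$$\bar q=\frac1{2d}\sum_sq_s,\qquad\mu=\frac1{2d\bar q}\sum_{j=1}^du(j)(q_j-q_{-j}),\qquad Q=\frac1d\sum_{j=1}^d(q_j-q_{-j})^2\le2\bar q.$$

Let $O$ consist of $y_{1:T-1}$ and the favorites of the non-silent epochs. Its law does not depend on $u$. The reward and the top-$k$ log are functions of $(x,O,\Phi,y_T)$.

Conditional on silence, an epoch's tokens have the same law for every favorite. Given $O$, the favorites of the silent epochs are therefore independent, with probabilities proportional to $q_s$. It follows that

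$$\chi:=\mathbb E[\Phi\mid O,u]=\mathbf 1\{\text{rich}\}\prod_{i=1}^\ell\psi_{M_i}(\mu).\tag{4}$$

Khintchine's inequality states that $\mathbb E(\sum_ja_ju(j))^{2\ell}\le(2\ell-1)!!\,(\sum_ja_j^2)^\ell$, and $(2\ell-1)!!\le\ell^\ell$. Given a rich preamble, the $M_i$ are independent with $\mathbb EM_i\le L\bar q$. Averaging over $O$ and $u$, Lemma 7 gives

$$\mathbb E\chi^2\le(L\bar q)^\ell\,\mathbb E\mu^{2\ell}\le\Bigl(\frac{\ell LQ}{4d\bar q}\Bigr)^\ell\le\Bigl(\frac{\ell L}{2d}\Bigr)^\ell.\tag{5}$$

**Lemma 8 (A good bias exists).** Let $\delta^u\in\Delta$ equal $0$ on $H$ and $-Bu(s)$ on $A_s$. Under this bias, $q_s\ge e^{-3}$ and $|q_s-q_{-s}|\le2B$. Moreover,

$$\mathbb EJ(\delta^u)\ge\tfrac12+\bigl(c\min\{1,B\sqrt L\}\bigr)^\ell.$$

If $\ell=1$, then also $\mathbb EJ(\delta^u)\ge1-Ce^{-cB^2L}$.

*Proof.* When $u(s)=\pm1$, the normalizer in an epoch with favorite $s$ is

$$Z_\pm=1-\eta+\tfrac\eta2(\cosh B+e^{\mp B})\in[1-\eta,1+\eta],$$

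and $q_s=((1-\eta)/Z_\pm)^m$. Since $1\le m\eta\le5/4$, we get $q_s\ge e^{-3}$. Since $Z_--Z_+=\eta\sinh B$, we get

$$B/2\le m\log(Z_-/Z_+)\le2B.$$

This gives $|q_s-q_{-s}|\le2B$ and $\mu=\tanh\bigl(\frac m2\log(Z_-/Z_+)\bigr)\ge B/5$.

The number of silent epochs in a group is $\mathrm{Bin}(L,\bar q)$. It exceeds $L\bar q/2$ with probability at least $\bar q/8$, by the Paley–Zygmund inequality. By Chernoff's bound, this probability is also at least $1-e^{-L\bar q/8}$. On this event, $M_i\ge L\bar q/4$. Lemma 7 now gives

$$\mathbb E\psi_{M_i}(\mu)\ge c\min\{1,B\sqrt L\},\qquad\mathbb E\psi_{M_i}(\mu)\ge1-3e^{-cB^2L}.$$

Substitute into (4) and (3), using the independence of the groups. ∎

**Lemma 9 (The good bias is hidden).** Let $\mathcal I=\sup_{\delta\in\mathbb R^{\mathbb V}}\mathbb E\chi^2$. Every adaptive learner with top-$k$ logs satisfies

$$\mathbb EJ(\widehat\delta)\le\tfrac12+n^22^{-T/10}+4\sqrt{(n+1)\mathcal I}.$$

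If the learner is passive and $\ell=1$, the last term can be omitted.

*Proof.* Append one more rollout under $\widehat\delta$. Its expected reward is $\mathbb EJ(\widehat\delta)$.

*Step 1: Fresh tables.* Under any bias, the preamble tokens are i.i.d. Swapping within unequal pairs turns a rich preamble into at least $2^{T/10}$ equally likely strings. So each rich preamble has probability at most $2^{-T/10}$. Among the $n+1$ rollouts, a rich preamble repeats with probability at most $n^22^{-T/10}$. Until one does, no table entry is used twice. At this cost, we may give every rollout a fresh table.

*Step 2: Passive learners.* At $\delta=0$, all $q_s$ are equal, so $\chi=0$. The event $\Phi=0$ is determined by $O$. Hence the first $n$ logs, and so $\widehat\delta$, are independent of $u$. For $\ell=1$, the final rollout's $\chi$ is odd in $u$. By (3), its expected reward is $1/2$.

*Step 3: Adaptive learners.* Let $\mathsf P_u$ be the joint law, given $u$, of the biases and the tuples $(x,O,\Phi,y_T)$ in all $n+1$ rounds. Let $\chi_i$ be the value of (4) in round $i$. We compare $\mathsf P_u$ with two other laws.

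- Under $\mathsf P_0$, every nonzero $\Phi$ is a fair sign. This law does not depend on $u$, and its final expected reward is $1/2$.
- Under $\mathsf P_u'$, $\Phi$ is replaced by a fair sign only in rounds with $|\chi_i|>1/2$.

Put $s_u=\sum_i\mathbb E_{\mathsf P_0}\chi_i^2$. The KL divergence of a fair sign from a sign with mean $z$ is $-\frac12\log(1-z^2)$, which is at most $z^2$ for $|z|\le1/2$. The chain rule and Pinsker's inequality give $\mathrm{TV}(\mathsf P_0,\mathsf P'_u)\le\sqrt{s_u/2}$.

The laws $\mathsf P_u'$ and $\mathsf P_u$ can be coupled until some $|\chi_i|$ exceeds $1/2$. That event has probability at most $4s_u$ under $\mathsf P_0$, and hence at most $4s_u+\sqrt{s_u/2}$ under $\mathsf P_u'$. Therefore

$$\mathrm{TV}(\mathsf P_0,\mathsf P_u)\le\min\{1,\sqrt{2s_u}+4s_u\}\le4\sqrt{s_u}.$$

Under $\mathsf P_0$ the biases are independent of $u$, so $\mathbb E_us_u\le(n+1)\mathcal I$. Jensen's inequality finishes the proof. ∎

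### A.5 No improvement (Theorem 1)

Take $d=\ell=1$ and $\eta=1/(4k')$. Any two nonempty blocks meet the size requirement, so $V\ge k'+2$ suffices. We have $L=\lfloor T/(16k')\rfloor\ge T/(32k')$, and hence $B^2L\ge b^2/(32k')$. Equations (3) and (4) give $\mathbb EJ(0)=1/2$. Lemmas 8 and 9 give the remaining claims. ∎

### A.6 Optimal rate (Theorem 2)

*Upper bound.* For any of the three weights, let $F(\delta)=\mathbb E[rW_\delta]$. If $\delta\in\mathcal N_j$, then $\|\delta-\delta^-\|_\infty=2^{-j}B$. Lemma 5 gives $\|r(W_\delta-W_{\delta^-})\|_2\le2^{-j}\sigma$. Applying Lemma 6 at each level,

$$\mathbb E\max_{\delta\in\mathcal N_{j^*}}|\widehat F(\delta)-F(\delta)+F(0)|\le\sum_{j\ge1}3\cdot2^{-j}\sigma\sqrt{(jV+1)/n}\le C\sigma\sqrt{V/n}.$$

By Lemma 5, restricting to $\mathcal N_{j^*}$ loses at most $\sigma/n$. Thus

$$\max_\Delta F-\mathbb EF(\widehat\delta)\le C_b\sqrt{V/n}.\tag{6}$$

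For full and redraw weights, $F=J$.

*Lower bound.* We use one known base model, so the argument covers every type of log. Take $d=\lfloor V/2\rfloor$ disjoint token pairs $\{a_j,a_j'\}$ and a uniform prompt $j\in\{1,\dots,d\}$. Given $j$, tokens are i.i.d. from $(1-\kappa)\mathrm{Unif}\{a_j,a_j'\}+\kappa\,\mathrm{Unif}(\mathbb V)$.

Let $M$ be the largest odd integer at most $T$. Let $f_j$ be the sign of the number of $a_j$ minus the number of $a_j'$ among the first $M$ tokens. For uniform $u\in\{\pm1\}^d$ and $\gamma\le1/2$, let the reward be Bernoulli with mean $(1+\gamma u_jf_j)/2$. Then

$$J(\delta)=\frac12+\frac\gamma{2d}\sum_ju_j\,\mathbb E_{p_\delta}[f_j\mid j].$$

Take $\delta(a_j)=u_jB=-\delta(a_j')$, and zero on any unpaired token. As $\kappa\to0$, each summand tends to $\psi_M(\tanh B)$. By Lemma 7, for small $\kappa$ each summand is at least a constant $\alpha>0$ depending only on $b$.

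Flipping $u_j$ changes the law of the data by at most $3\gamma^2n/d$ in KL divergence. By Pinsker's inequality, each summand at $\widehat\delta$ has expectation at most $\gamma\sqrt{3n/(2d)}$. The choice $\gamma=\min\{1/2,(\alpha/3)\sqrt{d/n}\}$ gives average regret at least $\gamma\alpha/4$. ∎

### A.7 Regret floor (Theorem 3)

*Upper bound.* By (6), it suffices to prove $\mathbb E|W^{\rm full}_\delta-W^{\rm head}_\delta|\le C_b\sqrt\eta$ for every $\delta\in\Delta$. Put

$$D_t=\omega_t^{\rm full}-\omega_t^{\rm head},\qquad X_t=\log(\omega_t^{\rm full}/\omega_t^{\rm head}).$$

Conditioning on $H_t$ changes the mean of $e^\delta$ by at most $CB\eta_t$. So $|D_t|\le CB\eta_t$ when $y_t\in H_t$. The complementary event has conditional probability $\eta_t$, and on it $|D_t|\le CB$.

Both weights lie in $[e^{-2B},e^{2B}]$, so $|X_t-D_t|\le CB|D_t|$. Since $\mathbb E[D_t\mid\mathcal F_{t-1}]=0$,

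$$|\mathbb E[X_t\mid\mathcal F_{t-1}]|\le CB^2\eta_t,\qquad\mathbb E[X_t^2\mid\mathcal F_{t-1}]\le CB^2\eta_t.$$

Split $\sum_tX_t$ into its martingale and predictable parts. Using $(\sum_t\eta_t)^2\le T\sum_t\eta_t$, we obtain

$$\Bigl\|\sum_tX_t\Bigr\|_2\le CB\sqrt{T\eta}+CB^2T\sqrt\eta=C(b+b^2)\sqrt\eta.$$

Now apply $|e^z-e^{z'}|\le(e^z+e^{z'})|z-z'|$, the Cauchy–Schwarz inequality, and Lemma 5.

*Lower bound.* With $\kappa\le\eta$, the instances of Appendix A.6 have unreported mass at most $\eta$. They force regret at least $c_b\min\{1,\sqrt{V/n}\}$.

For the second term, use the hard family with $d=\ell=1$ and the given $\eta$. Both blocks can have size at least $k$, and $L\ge\max\{1,\eta T/10\}$. Since $k\ge2$, we have $\eta_t\le\eta$ at every prefix. Lemmas 8 and 9 give average regret at least $c_b\sqrt\eta-2^{-T/20}$. For large $T$, this is at least $c_b\sqrt\eta/2$, because $\eta\ge8/T$. Take the larger of the two lower bounds. ∎

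### A.8 Adaptive sample complexity (Theorem 4)

In this proof, $\ell$ and $\varepsilon$ stay fixed while $V\to\infty$.

**Lower bound.** Use the hard family with $\eta=1/4$, $d=\lfloor(V-k')/(2k')\rfloor$, and blocks of size at least $k'$. Put $\Lambda=\lceil\log^2V\rceil$. We will arrange that

$$\mathcal I\le V^{-\ell+o(1)}.\tag{7}$$

If $T\le\Lambda^4$, this follows from (5). For larger $T$, we add a phase in which the model detects large biases.

*Step 1: The test.* Let $N_i=\lfloor T/(4^i\Lambda^2)\rfloor$ and $\theta_i=\sqrt{\Lambda/N_i}$. Let $I=O(\log V)$ be the largest index with $N_I\ge\Lambda$. At each level $i=0,\dots,I$, the model runs $4^i\Lambda$ trials.

A trial picks a uniform index $j\in\{1,\dots,d\}$, stored as an additional independent table entry of the preamble. It runs $N_i$ epochs with favorite $j$ and $N_i$ with favorite $-j$. Let $\widehat q_j,\widehat q_{-j}$ be the fractions that are silent. The trial rejects if

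$$|\widehat q_j-\widehat q_{-j}|>\theta_i\qquad\text{or}\qquad\widehat q_j+\widehat q_{-j}<2e^{-4}.$$

If any trial rejects, we set $\Phi=0$.

The test uses at most $8(I+1)T/\Lambda=o(T)$ positions. We shorten the preamble by this length, which leaves at least $T/3$ pairs, and run the test after a rich preamble. We include its indices in $O$. The test does not involve $u$, so Lemma 9 is unchanged. The only change to (4) is a factor $\mathbf 1\{\text{pass}\}$, and this factor is independent of the later epochs.

*Step 2: The good bias passes.* By Hoeffding's inequality, each fraction lies within $\min\{\theta_i/4,e^{-4}\}$ of its mean, except with probability $2e^{-c\Lambda}$. Under $\delta^u$, Lemma 8 gives $q_s\ge e^{-3}$ and $|q_j-q_{-j}|\le2B\le\theta_i/2$, since $\theta_i^2\ge\Lambda^3/T$. There are at most $T$ trials, so the test passes with probability $1-o(1)$. As $L\ge T/(32\ell)$, Lemma 8 yields

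$$\mathbb EJ(\delta^u)\ge\tfrac12+(c_b/\ell)^{\ell/2},\tag{8}$$

with or without the test.

*Step 3: Informative biases fail.* Fix any $\delta$, and consider three cases.

- Suppose $\bar q<e^{-6}$. By Markov's inequality, each trial accepts with probability at most $e^{-2}$. The test passes with probability at most $e^{-2\Lambda}$.
- Suppose that, for some $i$, more than a $4^{-i}$ fraction of indices have $|q_j-q_{-j}|>2\theta_i$. Each level-$i$ trial rejects with probability at least $4^{-i}/2$. The test passes with probability at most $e^{-\Lambda/2}$.
- Otherwise, group the indices according to the thresholds $2\theta_i$. Since $\theta_i^2\le2\cdot4^i\Lambda^3/T$ and $4^{-I}\le4\Lambda^3/T$,
$$Q\le4\theta_0^2+\sum_{i<I}4^{-i}\cdot4\theta_{i+1}^2+4^{-I}\le\frac{C(I+1)\Lambda^3}T\le\frac{\Lambda^4}T.$$
Together with $\bar q\ge e^{-6}$, inequality (5) gives $\mathbb E\chi^2\le(C\Lambda^4/d)^\ell$.

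Since $|\chi|\le\mathbf 1\{\text{pass}\}$, the three cases prove (7).

*Step 4: Conclusion.* If $n\le V^{\ell-a}$ for a fixed $a>0$, then (7), Lemma 9, and $T\ge\log^2V$ give $\mathbb EJ(\widehat\delta)\le1/2+o(1)$. By (8), we may take $\ell_-(\varepsilon)$ to be the largest $\ell$ with $(c_b/\ell)^{\ell/2}\ge2\varepsilon$. This has the stated asymptotics.

**Upper bound.**

*Step 1: Polynomial approximation.* For a complex bias $z$ with $\|z\|_\infty\le R\le1/4$, we have $|Z_t(z)|\ge2-e^R$. The full weights have conditional mean one and satisfy $|\omega_t(z)-1|\le4R$. So $J(z)=\mathbb E[rW_z]$ is holomorphic, and

$$|J(z)|\le(1+16R^2)^{T/2}\le e^{8R^2T}.$$

Take $\ell\ge4$, $R=B\sqrt\ell$, and $K=e^{8b^2\ell}$. By Cauchy's estimate along each ray, the homogeneous Taylor terms of $J$ satisfy $|J_i|\le K\ell^{-i/2}$ on $\Delta$. Hence $P=\sum_{i<\ell}J_i$ satisfies $|J-P|\le2K\ell^{-\ell/2}$ on $\Delta$. Let $\ell=\ell_+(\varepsilon)$ be the least $\ell\ge4$ for which this bound is at most $\varepsilon/4$. It has the stated asymptotics.

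*Step 2: Evaluating $P$ with one rollout.* Put $D=\lceil\ell\log_2V\rceil$. For $\delta\in\Delta$ and $t\in[-1,1]$,

$$\Bigl|J(t\delta)-\sum_{i\le D}J_i(\delta)t^i\Bigr|\le KV^{-\ell}.$$

Markov's polynomial inequality states that $\|f'\|_\infty\le D^2\|f\|_\infty$ on $[-1,1]$ when $\deg f\le D$. On these polynomials, the functional $f\mapsto\sum_{i<\ell}f^{(i)}(0)/i!$ therefore has norm at most $\ell D^{2\ell}$. By the Hahn–Banach and Riesz theorems, it is integration against a signed measure $\zeta$ on $[-1,1]$ of total variation $\Gamma\le\ell D^{2\ell}=V^{o(1)}$.

Given $\delta$, draw $t\sim|\zeta|/\Gamma$ and request a rollout with bias $t\delta$. Set $Y=\Gamma\,r\,\frac{d\zeta}{d|\zeta|}(t)$. Then

$$|Y|\le\Gamma,\qquad|\mathbb E[Y\mid\delta]-P(\delta)|\le\Gamma KV^{-\ell}.$$

*Step 3: Regression.* Let $\phi(\delta)$ list the $N\le(V+1)^{\ell-1}$ monomials of degree less than $\ell$. The Kiefer–Wolfowitz theorem [16] provides a distribution on $\Delta$ whose moment matrix $\Sigma=\mathbb E\phi\phi^\top$ is invertible and satisfies $\phi(\delta)^\top\Sigma^{-1}\phi(\delta)\le N$ for all $\delta\in\Delta$.

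Draw $\delta'$ from this distribution and obtain $Y$ at $\delta'$ as in Step 2. For each $\delta\in\Delta$, the variable $\phi(\delta)^\top\Sigma^{-1}\phi(\delta')Y$ has second moment at most $N\Gamma^2$. Its mean is within $\sqrt N\,\Gamma KV^{-\ell}=o(1)$ of $P(\delta)$.

Fix $j$ with $2^{-j}\sigma\le\varepsilon/4$, and take $n=\lceil V^\ell\Gamma^2\log V\rceil$ independent observations. By Lemma 6, the clipped means estimate $P$ on $\mathcal N_j$ with expected uniform error at most

$$3\Gamma\sqrt{N(jV+1)/n}+o(1)=o(1).$$

Output their maximizer. Discretization costs at most $\varepsilon/4$ by Lemma 5, and replacing $J$ by $P$ costs at most $\varepsilon/2$. The regret is therefore at most $\varepsilon$ for large $V$. This learner uses $V^{\ell_+(\varepsilon)+o(1)}$ rollouts, chooses their biases in advance, and reads only their rewards. ∎
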